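# Sharp Regularity of Proximal Mappings with a Smooth Squared Residual

Claude

*Autonomous unpublished manuscript*

**Abstract:** Self-adaptive methods for split and bilevel problems use the squared residual $l=\frac12\|I-\mathrm{prox}_{\lambda g}\|^2$ of a convex function $g$ on a Hilbert space. We ask how much smoothness this scalar function imposes on the proximal mapping. If $l$ is $C^2$ on the whole space, we prove that $\mathrm{prox}_{\lambda g}$ is $C^1$. A global Hölder bound of order $2+2\beta$ for $l$, with $0<\beta<1$, makes the derivative of $\mathrm{prox}_{\lambda g}$ Hölder continuous of order $\beta$. This rule fails at $\beta=1$. If the third derivative of $l$ is Lipschitz continuous, then the derivative of $\mathrm{prox}_{\lambda g}$ has modulus of continuity $r\log(1/r)/\log\log(1/r)$, and an example in the plane shows that this modulus is optimal. The constants do not depend on the dimension. We also show that a convex function whose squared slope is everywhere finite and $C^2$ is itself $C^2$.

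**Keywords:** proximal mapping; proximal residual; slope; eikonal equation; modulus of continuity

## 1. Introduction

Let $g:H\to\mathbb R\cup\{+\infty\}$ be a proper, convex, lower semicontinuous function on a real Hilbert space, and let $\lambda>0$. We study Moreau's *proximal mapping* [1] and its *squared residual*:
$$
\mathrm{prox}_{\lambda g}(x)=\arg\min_{y\in H}\Big\{\lambda g(y)+\tfrac12\|x-y\|^2\Big\},\qquad l(x)=\tfrac12\|x-\mathrm{prox}_{\lambda g}(x)\|^2. \tag{1}
$$
The zeros of $l$ are the minimizers of $g$. For indicator functions, López et al. [2] used $l$ to define step sizes that need no operator norm. Moudafi and Thakur [3] extended the rule to general $g$.

Yimer, Kumam and Gebrie [4] treat a bilevel problem whose lower level contains constraints $Ax\in\arg\min g_j$ with nonsmooth $g_j$. Their algorithm is built from
$$
l^{(j)}(x)=\tfrac12\|(I-\mathrm{prox}_{\lambda g_j})Ax\|^2, \tag{2}
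$$
and they analyze it under the explicit hypothesis that these functions are differentiable. This is a real restriction: for $g=|\cdot|$ and $\lambda=1$, one has $l(x)=\frac12\min\{x^2,1\}$.

A smooth proximal mapping clearly has a smooth squared residual. The hypothesis of [4] suggests the converse question. *The function $l$ records only the length of the residual. Does smoothness of $l$ nevertheless force smoothness of the proximal mapping, and how much?*

The residual is the gradient of the envelope
$$
f(x)=\min_{y\in H}\Big\{\lambda g(y)+\tfrac12\|x-y\|^2\Big\}. \tag{3}
$$
Hence the question concerns convex solutions of the eikonal equation
$$
\tfrac12\|\nabla f\|^2=l, \tag{4}
$$
where $l$ may vanish on a large set and to any order.

Boulmezaoud, Cieutat and Daniilidis [5] proved that a convex $C^2$ function that is bounded below is determined, up to a constant, by the norm of its gradient. Nonsmooth, proximal and quantitative versions followed in [6–8]. The closest work on regularity that we know is that of Boulmezaoud, Daniilidis and Lê [9]. It includes convex $C^1$ functions whose slope is locally Lipschitz but whose gradient is not Hölder continuous of a prescribed order above $1/2$.

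For eikonal equations with constant right-hand side, local regularity theory reaches $C^{1,1}$ and stops short of $C^2$ [10,11]. For variable right-hand sides it gives semiconcavity [12]. Higher regularity is classical near a nondegenerate zero of a smooth $l$ [13]. On compact manifolds, Arnaud [14] obtains $C^1$ regularity of invariant Lagrangian graphs from the coincidence of the two Green bundles.

In dimension one, (4) asks for a monotone square root of $2l$, and the halving of exponents is familiar [15–17]. In $\mathbb R^n$, the Fefferman–Phong lemma [18] writes a nonnegative $C^{3,1}$ function as *some* sum of squares of $C^{1,1}$ functions. It does not address the particular decomposition $2l=\sum_i(\partial_if)^2$.

We prove the following in every Hilbert space, with no nondegeneracy assumption.

- If $l$ is $C^2$ on $H$, then $\mathrm{prox}_{\lambda g}$ is $C^1$. The modulus of continuity of its derivative is at most the square root of that of $\nabla^2l$ (Theorem 1).
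- If the fourth differences of $l$ with step $h$ are bounded above by $L\|h\|^{2+2\beta}$ throughout $H$, then this derivative is $\beta$-Hölder continuous for $0<\beta<1$. For $\beta=1$ it has modulus $r\log(1/r)/\log\log(1/r)$ (Theorem 2).

The last modulus is attained in $\mathbb R^2$ (Theorem 3). We have not found these statements in the literature in dimension greater than one.

The proof of Theorem 1 combines the variation of optimal paths used for semiconcavity [12], the second-order system of [5], and Jacobi's identity for the second variation. It is related in spirit to [14]. Theorem 2 rests on a five-point identity, which plays at fourth order the role that the three-point argument of Ishii and Lions [19] plays at second order.

## 2. Preliminary

All derivatives are Fréchet derivatives. For $u:H\to\mathbb R$, write
$$
B_u(x,h)=u(x+h)-u(x)-\langle\nabla u(x),h\rangle,
$$
$$
\Delta_h^4u(x)=u(x+2h)-4u(x+h)+6u(x)-4u(x-h)+u(x-2h).
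$$
Divided differences of a function $\phi$ of one variable are denoted by $\phi[s_0,\dots,s_k]$. Put
$$
\Theta(r)=r\,\frac{\log(16+1/r)}{\log\log(16+1/r)}\quad(r>0),\qquad\Theta(0)=0.
$$
For $c\ge1$ we have $c^{-1}\Theta(r)\le\Theta(r/c)\le c^{-1}(1+\log c)\Theta(r)$. Thus $\Theta$ is nondecreasing, and
$$
\Theta(2r)\le2\Theta(r),\qquad\sum_{k\ge0}\Theta(2^{-k}r)\le C\,\Theta(r). \tag{5}
$$

**Lemma 1.** [1,20] *Fix $\lambda>0$. A function $f:H\to\mathbb R$ has the form (3), with $g$ proper, convex and lower semicontinuous, if and only if $f$ is convex and differentiable with nonexpansive gradient. In that case $\nabla f=I-\mathrm{prox}_{\lambda g}$.*

**Lemma 2.** [21] *Let $f:H\to\mathbb R$ be convex and $C^1$. For each $x\in H$ there is a unique $C^1$ curve $(x_t)_{t\ge0}$ with $x_0=x$ and $\dot x_t=-\nabla f(x_t)$. Moreover, $\|x_t-y_t\|\le\|x-y\|$.*

**Lemma 3.** *Let $f$ be convex and $C^1$, and suppose that $l=\frac12\|\nabla f\|^2$ is $C^1$. Then $\ddot x_t=\nabla l(x_t)$. For every $C^1$ path $\xi:[0,T]\to H$ with $\xi(T)=0$,*
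$$
B_f(x,\xi(0))\le\int_0^T\Big(\tfrac12\|\dot\xi\|^2+B_l(x_t,\xi)\Big)dt. \tag{6}
$$

**Proof.** Every $C^1$ path $\gamma$ satisfies
$$
f(\gamma(0))-f(\gamma(T))\le\int_0^T\big(\tfrac12\|\dot\gamma\|^2+l(\gamma)\big)dt,
$$
with equality for $\gamma(t)=x_t$. Subtracting this equality from the inequality for $\gamma(t)=x_t+\xi(t)$ gives
$$
f(x+\xi(0))-f(x)\le\int_0^T\Big(\tfrac12\|\dot\xi\|^2+\langle\dot x_t,\dot\xi\rangle+l(x_t+\xi)-l(x_t)\Big)dt. \tag{7}
$$
If $\xi(0)=0$, replace $\xi$ by $\pm\varepsilon\xi$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. We obtain $\int_0^T(\langle\dot x_t,\dot\xi\rangle+\langle\nabla l(x_t),\xi\rangle)\,dt=0$. The du Bois-Reymond lemma yields $\ddot x_t=\nabla l(x_t)$. Integration by parts in (7) now gives (6). □

**Lemma 4.** *Let $f$ be $C^2$ and let $m$ be nondecreasing. Suppose that*
$$
|\langle(\nabla^2f(x+re)-\nabla^2f(x))e,e\rangle|\le m(r)
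$$
*for all $x$, all $r>0$ and all unit vectors $e$. Then $\|\nabla^2f(x)-\nabla^2f(y)\|\le4m(2\|x-y\|)$ for $x\ne y$.*

**Proof.** Taylor's formula gives $|2B_f(x,h)-\langle\nabla^2f(x)h,h\rangle|\le\|h\|^2m(\|h\|)$. Let $\|k\|=r=\|x-y\|$, and consider $f(y+k)+f(y-k)-2f(y)$. Expansion at $y$ shows that it differs from $\langle\nabla^2f(y)k,k\rangle$ by at most $r^2m(r)$. Expansion at $x$ shows that it differs from $\langle\nabla^2f(x)k,k\rangle$ by at most $3r^2m(2r)$. The claim follows because both Hessians are self-adjoint. □

## 3. Main Results

We work with Equation (4) and return to the proximal mapping in Corollary 1. Throughout, $p=\nabla f$.

**Assumption 1.** *The function $f:H\to\mathbb R$ is convex and $C^1$, and $l=\frac12\|p\|^2$ is $C^2$ on $H$.*

**Assumption 2.** *The mapping $p$ is nonexpansive, and there are $L>0$ and $\beta\in(0,1]$ such that*
$$
\Delta_h^4l(x)\le L\|h\|^{2+2\beta}\qquad\forall x,h\in H. \tag{8}
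$$

**Remark 1.** Condition (8) is one-sided. For $\beta\le\frac12$ it holds if $\nabla^2l$ is globally $2\beta$-Hölder. For $\beta>\frac12$ it holds if $D^3l$ is globally $(2\beta-1)$-Hölder. In both cases, twice the Hölder constant serves as $L$.

**Theorem 1.** *Under Assumption 1, $f$ is $C^2$ and*
$$
\|\nabla^2f(x)-\nabla^2f(y)\|\le\sqrt{\omega(\|x-y\|)}, \tag{9}
$$
*where $\omega(r)=\sup_{\|u-v\|\le r}\|\nabla^2l(u)-\nabla^2l(v)\|\in[0,\infty]$.*

**Proof.** For $a>0$ and a unit vector $e$, set $Q_a(x,e)=2B_f(x,ae)/a^2$.

**Claim 1:** *Let $\bar x,\bar y\in H$ and $T,\kappa>0$ satisfy $\kappa^2>\max_{t\le T}\|\nabla^2l(\bar x_t)-\nabla^2l(\bar y_t)\|$. Then there is $\delta>0$ such that*
$$
|Q_a(y,e)-Q_b(x,e)|\le\kappa\coth(\kappa T) \tag{10}
$$
*whenever $\|x-\bar x\|\le\delta$, $\|y-\bar y\|\le\delta$, $0<a,b\le\delta$ and $\|e\|=1$.*

By continuity of $\nabla^2l$ and compactness of $[0,T]$, we can choose $\delta$ so that $\|\nabla^2l(u)-\nabla^2l(v)\|\le\kappa^2$ whenever $\|u-\bar x_t\|\le2\delta$ and $\|v-\bar y_t\|\le2\delta$ for some $t\le T$. Define
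$$
\zeta(t)=\frac{(x+be)_t-x_t}{b},\qquad\theta(t)=\frac{\sinh\kappa(T-t)}{\sinh\kappa T}.
$$
By Lemmas 2 and 3, $\zeta(0)=e$, $\|\zeta\|\le1$ and $\ddot\zeta=W\zeta$, where $W(t)=\int_0^1\nabla^2l(x_t+sb\zeta(t))\,ds$.

We apply (6) at $y$ with $\xi=a\theta\zeta$. Taylor's formula and the choice of $\delta$ give
$$
2B_l(y_t,\xi)\le\langle W\xi,\xi\rangle+\kappa^2\|\xi\|^2\le a^2\theta^2\big(\langle\ddot\zeta,\zeta\rangle+\kappa^2\big).
$$
Furthermore,
$$
\Big\|\frac d{dt}(\theta\zeta)\Big\|^2+\theta^2\langle\ddot\zeta,\zeta\rangle=\dot\theta^2\|\zeta\|^2+\frac d{dt}\big(\theta^2\langle\dot\zeta,\zeta\rangle\big).
$$
Since $\int_0^T(\dot\theta^2+\kappa^2\theta^2)\,dt=\kappa\coth(\kappa T)$, it follows that
$$
Q_a(y,e)\le\frac{\langle p(x+be)-p(x),e\rangle}{b}+\kappa\coth(\kappa T).
$$
This holds for all $b\in(0,\delta]$. The number $Q_b(x,e)=2b^{-2}\int_0^b\langle p(x+se)-p(x),e\rangle\,ds$ is a weighted average of the quotients on the right. This proves one half of (10), and the other follows by exchanging the two points.

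**Claim 2:** *The function $f$ is $C^2$, and $Q_a(x,e)\to\langle\nabla^2f(x)e,e\rangle$ as $a\downarrow0$.*

Take $\bar y=\bar x$. Then all $\kappa,T>0$ are admissible, so the right side of (10) can be made arbitrarily small. Hence $Q(\bar x,e)=\lim_{a\downarrow0}Q_a(\bar x,e)$ exists. Extend $Q(\bar x,\cdot)$ to be positively homogeneous of degree two. For each $\varepsilon>0$, (10) provides $\delta>0$ with
$$
|2B_f(y,h)-Q(\bar x,h)|\le\varepsilon\|h\|^2\qquad\text{if }\|y-\bar x\|\le\delta,\ \|h\|\le\delta. \tag{11}
$$
As $f$ is locally bounded, $Q(\bar x,\cdot)$ is bounded on the unit sphere. Put $q(h,k)=\frac12\big(Q(\bar x,h+k)-Q(\bar x,h)-Q(\bar x,k)\big)$. By (11),
$$
\begin{aligned}
\langle p(\bar x+h)-p(\bar x),k\rangle&=B_f(\bar x,h+k)-B_f(\bar x,h)-B_f(\bar x+h,k)\\
&=q(h,k)+o(\|h\|^2+\|k\|^2).
\end{aligned}\tag{12}
$$
Therefore $q(h,k)=\lim_{a\downarrow0}a^{-1}\langle p(\bar x+ah)-p(\bar x),k\rangle$, which is linear in $k$. Being symmetric, $q$ is a bounded bilinear form.

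Taking the supremum over $\|k\|=\|h\|$ in (12) shows that $p$ is differentiable at $\bar x$, with $\langle\nabla^2f(\bar x)h,h\rangle=Q(\bar x,h)$. Then (11) gives $\|\nabla^2f(y)-\nabla^2f(\bar x)\|\le\varepsilon$ for $\|y-\bar x\|\le\delta$. This proves Claim 2.

Finally, let $\bar x,\bar y$ be arbitrary. By Lemma 2, Claim 1 applies with any $\kappa>\sqrt{\omega(\|\bar x-\bar y\|)}$ and any $T$. Letting $a,b\downarrow0$ in (10), and then $T\to\infty$, yields (9). □

Estimate (9) cannot produce a Hölder exponent above $\frac12$, unless $\nabla^2l$ is constant. To go further, we use fourth divided differences with one movable node. For $R\ge5$ and a function $\phi$ of the variable $s$, write
$$
[\phi]_R=\phi[-3,-1,1,3,R].
$$

**Lemma 5.** *For $P:\{-3,-1,1,3,R\}\to H$, put*
$$
d=[P]_R,\quad a=[sP]_R,\quad c=\tfrac12(P(1)-P(-1)),\quad b=\tfrac12(P(3)+P(-3))-36d.
$$
*Then*
$$
\big[\tfrac12\|P\|^2\big]_R=\langle b,d\rangle+\langle c,a\rangle+4\|a\|^2+\tfrac12\|P[-1,1,R]\|^2. \tag{13}
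$$

**Proof.** Write the interpolating polynomial as
$$
P(s)=c_0+cs+(s^2-1)G(s),\qquad G(s)=u+vs+(s^2-9)d. \tag{14}
$$
We use the rules $[(s^2-1)\phi]_R=\phi[-3,3,R]$ and $((s^2-9)\phi)[-3,3,R]=\phi(R)$. They give $a=v+Rd$. Since $s^2-1=(s^2-9)+8$, they also give
$$
\big[\tfrac12\|P\|^2\big]_R=\langle c_0,d\rangle+\langle c,a\rangle+\tfrac12\|G(R)\|^2+4\,(\|G\|^2)[-3,3,R].
$$
Moreover,
$$
(\|G\|^2)[-3,3,R]=\|v\|^2+2\langle u+Rv,d\rangle+(R^2-9)\|d\|^2=\|a\|^2+\langle2u-9d,d\rangle.
$$
It remains to note that $c_0+8u=\frac12(P(3)+P(-3))$ and $G(R)=P[-1,1,R]$. □

For $f$ convex with nonexpansive gradient and $h\ne0$, define
$$
\Psi_R(x,h)=[f(x+sh)]_R,\qquad\sigma(x,h)=\frac{\langle p(x+h)-p(x-h),h\rangle}{2\|h\|^2}\in[0,1].
$$
The bracket annihilates affine functions, and $0\le B_f(x,sh)\le\frac12s^2\|h\|^2$. Hence
$$
|\Psi_R(x,h)|\le C_R\|h\|^2\quad\text{uniformly in }x. \tag{15}
$$

**Lemma 6.** *Let $f$ be convex with nonexpansive gradient, $R\ge5$ and $\kappa\ge0$. Every pair $(x,h)$ with $h\ne0$ is the initial point of a $C^1$ curve $(x(t),h(t))_{t\ge0}$ along which $h\ne0$ and*
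$$
\frac d{dt}\|h\|=-(\sigma+\kappa)\|h\|,\qquad\frac d{dt}\Psi_R\ge-[l(x+sh)]_R-\frac{\kappa^2}{16}\|h\|^2. \tag{16}
$$

**Proof.** Apply Lemma 5 to $P(s)=p(x+sh)$. Then $d=\nabla_x\Psi_R$ and $a=\nabla_h\Psi_R$, while $b$ and $c$ are globally Lipschitz functions of $(x,h)$. Thus the system
$$
\dot x=-b,\qquad\dot h=-c-\kappa h
$$
has global solutions. Since $\|c\|\le\|h\|$, the vector $h$ never vanishes. Since $\langle c,h\rangle=\sigma\|h\|^2$, the first formula holds. By (13),
$$
\frac d{dt}\Psi_R=-\langle b,d\rangle-\langle c,a\rangle-\kappa\langle h,a\rangle\ge-[l(x+sh)]_R+4\|a\|^2-\kappa\|h\|\|a\|.
$$
Minimizing over $\|a\|$ gives the second formula. □

**Theorem 2.** *Let Assumptions 1 and 2 hold. Then, for all $x,y\in H$:*

*(i) if $\beta<1$, then $\|\nabla^2f(x)-\nabla^2f(y)\|\le C_\beta\sqrt L\,\|x-y\|^\beta$;*

*(ii) if $\beta=1$, then $\|\nabla^2f(x)-\nabla^2f(y)\|\le C\,\Theta(\sqrt L\,\|x-y\|)$.*

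*Here $C_\beta$ depends only on $\beta$, and $C$ is absolute.*

**Proof.** By Theorem 1, $f$ is $C^2$. Replacing $f$ by $\mu^{-2}f(\mu\,\cdot)$ preserves the assumptions and multiplies $L$ by $\mu^{2\beta}$. We may therefore take $L=1$.

For any $x$ and any unit vector $e$, let $\varphi(s)=f(x+se)$ and $w=\varphi''\ge0$. Put
$$
M_rw(s)=\int_{-1}^1(1-|z|)\,w(s+rz)\,dz=\frac{\varphi(s+r)-2\varphi(s)+\varphi(s-r)}{r^2}.
$$
Direct computation gives
$$
M_{2r}w(s)-M_rw(s)=\frac{\Delta_r^4\varphi(s)}{4r^2}=\frac{M_rw(s+r)-2M_rw(s)+M_rw(s-r)}4. \tag{17}
$$

**Claim 1:** *$M_rw\le w+K_\beta r^\beta$ for all $r>0$, where $K_\beta=\frac54(2^\beta-1)^{-1}$.*

For $R=5$ the nodes are equally spaced, and $[u(x+sh)]_5=\frac1{384}\Delta_{2h}^4u(x+h)$ for every $u$. Hence $[l(x+sh)]_5\le\frac1{24}\|h\|^{2+2\beta}$.

Use Lemma 6 with $\kappa=\|h(0)\|^\beta$. Then
$$
\|h(t)\|\le\|h(0)\|\exp(-\kappa t),\qquad\frac d{dt}\Psi_5\ge-\frac5{48}\kappa^2\|h(t)\|^2.
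$$
By (15), $\Psi_5\to0$ as $t\to\infty$. Integration gives $\Psi_5(x,h)\le\frac5{96}\|h\|^{2+\beta}$ at the initial point, which is arbitrary. Consequently $\Delta_h^4f\le5\|h\|^{2+\beta}$. Summing (17) over the steps $r/2,r/4,\dots$ proves the claim.

**Claim 2:** *For all $s,s'\in\mathbb R$,*
$$
w(s)\le w(s')+C_\beta|s-s'|^\beta\ \ \text{if }\beta<1,\qquad w(s)\le2w(s')+C|s-s'|\ \ \text{if }\beta=1. \tag{18}
$$

The origin and orientation of the line are arbitrary, so we take $s=0$ and $s'=r>0$. For $0<\gamma<1$ and $\psi(s)=s^\gamma$, strict concavity gives $M_s\psi(s)=(1-c_\gamma)s^\gamma$ with $c_\gamma>0$.

Let $\beta<1$ and $K>K_\beta/c_\beta$. The function $F(s)=w(s)+Ks^\beta$ attains its minimum on $[0,\infty)$. At a minimizer $s>0$, Claim 1 would give
$$
0\le M_sF(s)-F(s)\le(K_\beta-Kc_\beta)s^\beta<0.
$$
Thus $F(0)\le F(r)$, which is the first inequality.

Let $\beta=1$ and $K=2/c_{1/2}$. Put $F(s)=w(s)+K\sqrt{rs}+w(0)s/(2r)$. Then $F(s)>F(0)$ for $s\ge2r$. At a minimizer $s\in(0,2r)$ of $F$ on $[0,\infty)$, we would have
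$$
0\le M_sF(s)-F(s)\le\tfrac54s-2\sqrt{rs}<0.
$$
Again $F(0)\le F(r)$, that is, $w(0)\le2w(r)+2Kr$. This proves Claim 2.

Part (i) follows from (18) and Lemma 4. From now on $\beta=1$. Define the normalized third difference
$$
\tau(x,h)=-\|h\|^{-3}\phi[-3,-1,1,3],\qquad\text{where }\phi(s)=f(x+sh),
$$
and put $E_R(x,h)=\frac{R^2-9}{R}\|h\|^{-3}\Psi_R(x,h)$.

**Claim 3:** *There is an absolute constant $C_0\ge1$ such that, if $R\ge5$ and $\sigma(x,h)\le R\|h\|$, then*
$$
|E_R(x,h)-\tau(x,h)|\le C_0\qquad\text{and}\qquad|\tau(x,h)|\le C_0R/6.
$$

The number $\sigma$ is the mean of $\phi''/\|h\|^2$ over $[-1,1]$. So $\phi''\le R\|h\|^3$ at some point of that interval. By (18), $0\le\phi''\le2C_0R\|h\|^3$ on $[-R,R]$ for a suitable $C_0$. Hence $G(s)=\phi[-1,1,s]$ lies in $[0,C_0R\|h\|^3]$ for $s\in\{-3,3,R\}$. The representation (14), applied to $\phi$, gives
$$
\tau=\frac{G(-3)-G(3)}{6\|h\|^3},\qquad E_R-\tau=\frac{G(R)-\frac12(G(3)+G(-3))}{R\|h\|^3}.
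$$
Both bounds follow.

Call a pair $(R,u)$ with $R>0$ *realized* if there are $x$ and $h\ne0$ with
$$
\sigma(x,h)\le R\|h\|\qquad\text{and}\qquad\tau(x,h)>u.
$$
Claim 3 with $R=5$ shows that
$$
\text{if }(R,u)\text{ is realized and }u\ge C_0,\text{ then }R>5. \tag{19}
$$

**Claim 4:** *If $(R,u)$ is realized and $u\ge2C_0$, then $(R/u,\,u-2C_0)$ is realized.*

By (19), $R>5$. By (8), every mollification of $s\mapsto l(x+sh)$ has fourth derivative at most $\|h\|^4$. Therefore $[l(x+sh)]_R\le\|h\|^4/24$ for all $x,h$.

Start the curve of Lemma 6, with $\kappa=0$, at a point realizing $(R,u)$. Along it, consider
$$
F=\frac{R^2-9}{R}\Psi_R-(u-C_0)\|h\|^3=(E_R-u+C_0)\|h\|^3.
$$
Claim 3 gives $F(0)>0$. As long as $\sigma>R\|h\|/u$, (16) and $u-C_0\ge u/2$ yield
$$
\dot F\ge-\frac R{24}\|h\|^4+3(u-C_0)\sigma\|h\|^3\ge0,\qquad\frac d{dt}\|h\|\le-\frac Ru\|h\|^2.
$$
If this lasted forever, then $h\to0$, and (15) would give $F\to0$. That contradicts $F\ge F(0)>0$.

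Hence there is a first time, possibly zero, at which $\sigma\le R\|h\|/u$. At that time $F>0$, so $E_R>u-C_0$. Since also $\sigma\le R\|h\|$, Claim 3 gives $\tau>u-2C_0$, as required.

**Claim 5:** *$\|h\|\,|\tau(x,h)|\le C\,\Theta(\|h\|)$ for all $x$ and $h\ne0$.*

Suppose that $\tau(x,h)>u\ge8C_0$. Since $\sigma\le1$, the pair $(1/\|h\|,u)$ is realized. Apply Claim 4 a total of $k=\lfloor u/(4C_0)\rfloor$ times. The second coordinate stays at least $u/2$, so each application divides the first coordinate by at least $u/2$. By (19), $(u/2)^k\le1/\|h\|$. With $Y=\log(16+1/\|h\|)$, this gives
$$
u\log(u/2)\le8C_0Y.
$$
If $u/2\ge\sqrt Y$, then $u\le16C_0Y/\log Y$. Otherwise $u\le2\sqrt Y\le2Y/\log Y$. Thus $\tau\le CY/\log Y$. Since $\tau$ is odd in $h$, the claim follows.

To finish, observe that
$$
M_rw(s+r)-M_rw(s)=-6r\,\tau\big(x+(s+r/2)e,\ re/2\big).
$$
By Claim 5, this is at most $C\Theta(r)$ in absolute value. By (17), so is $M_{2r}w-M_rw$. Summation using (5) gives $|M_rw-w|\le C\Theta(r)$. Therefore $|w(s+r)-w(s)|\le C\Theta(r)$, and Lemma 4 proves (ii). □

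By Lemma 1, both theorems apply to the envelope (3).

**Corollary 1.** *If the squared residual $l$ in (1) is $C^2$ on $H$, then $\mathrm{prox}_{\lambda g}$ is $C^1$ and*
$$
\|D\,\mathrm{prox}_{\lambda g}(x)-D\,\mathrm{prox}_{\lambda g}(y)\|\le\sqrt{\omega(\|x-y\|)}.
$$
*If $l$ also satisfies (8), the left side is at most $C_\beta\sqrt L\|x-y\|^\beta$ for $\beta<1$, and at most $C\,\Theta(\sqrt L\|x-y\|)$ for $\beta=1$.*

## 4. Applications

### 4.1. Application to the Slope of a Convex Function

No differentiability of the convex function needs to be assumed in advance.

**Corollary 2.** *Let $g$ be proper, convex and lower semicontinuous. Suppose that $V=\frac12\mathrm{dist}(0,\partial g(\cdot))^2$ is finite and $C^2$ on $H$. Then $g$ is $C^2$, and (9) holds with $(g,V)$ in place of $(f,l)$.*

*If, in addition, $\nabla^2V\le KI$ for some $K>0$ and $V$ satisfies (8), then*
$$
\|\nabla^2g(x)-\nabla^2g(y)\|\le\begin{cases}C_\beta\sqrt L\,\|x-y\|^\beta,&\beta<1,\\ C\sqrt K\,\Theta\big(\sqrt{L/K}\,\|x-y\|\big),&\beta=1.\end{cases}
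$$

**Proof.** We first recall the elementary reason why a continuous slope makes $g$ of class $C^1$. The function $g$ is finite, and hence continuous. Let $q\in\partial g(x)$ and $t>0$. By monotonicity, every $q'\in\partial g(x+tq)$ satisfies $\|q'\|\ge\|q\|$. Letting $t\downarrow0$ gives $2V(x)\ge\|q\|^2$. So $\partial g(x)$ consists only of its element $p(x)$ of least norm.

If $x_n\to x$, then $\|p(x_n)\|\to\|p(x)\|$, and every weak cluster point of $(p(x_n))$ lies in $\partial g(x)$. Hence $p(x_n)\to p(x)$ strongly. Thus $g$ is $C^1$, and Theorem 1 applies.

If $\nabla^2V\le KI$, use (6) with $\xi=\theta h$, where $\theta$ is as in the proof of Theorem 1 and $\kappa=\sqrt K$. Letting $T\to\infty$ gives $2B_g(x,h)\le\sqrt K\|h\|^2$. So $g/\sqrt K$ has nonexpansive gradient, and Theorem 2 applies to it with constant $L/K$. □

### 4.2. Application to Split Minimization and Inclusion Constraints

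Let $A:H_1\to H_2$ be bounded, linear and surjective. Composing the function $l^{(j)}$ in (2) with the right inverse $A^*(AA^*)^{-1}$ recovers the squared residual of $g_j$. By Corollary 1, if $l^{(j)}$ is $C^2$, then $\mathrm{prox}_{\lambda g_j}$ and the search direction $A^*(I-\mathrm{prox}_{\lambda g_j})A$ of [4] are $C^1$. If $l^{(j)}$ also satisfies (8), their derivatives have the moduli of Theorem 2, with constants depending on $A$.

Surjectivity cannot simply be omitted. Let $g$ be the distance to the ray $\{(s,2):s\le0\}\subset\mathbb R^2$, let $\lambda=1$, and let $Ax=(x,0)$. Then $l=\frac12$ near the range of $A$, while
$$
A^*(I-\mathrm{prox}_g)Ax=\frac{x_+}{\sqrt{4+x_+^2}}
$$
is not differentiable at $0$. This example also shows that smoothness of $l$ near a single point does not suffice in Theorem 1.

For inclusion constraints, [4] replaces proximal mappings by resolvents of maximal monotone operators. Corollary 1 does not extend to these. On $\mathbb R^2$, let $Nx$ be the rotation of $x$ through the angle $\frac14\max\{0,1-|\|x\|-2|\}$. The Lipschitz mapping $I-N$ has derivative of norm at most $\frac14+\frac34$ almost everywhere, so it is nonexpansive. Hence $J=I-\frac12N$ is firmly nonexpansive, and is therefore such a resolvent [20]. Its squared residual is $\frac18\|x\|^2$, yet $J$ is not differentiable on the circle $\|x\|=2$.

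## 5. Examples

We first record the simple obstructions on $H=\mathbb R$.

- If $g$ is the indicator function of $(-\infty,0]$, then $l=\frac12x_+^2$ is $C^{1,1}$, but the proximal mapping is not differentiable. So $C^2$ cannot be weakened to $C^{1,1}$ in Corollary 1.
- For $0<\beta\le1$, let $p(x)=\frac12x|x|^\beta(1+x^2)^{-\beta/2}$. Then $0\le p'\le1$, so $p$ is a proximal residual. The function $l=\frac18|x|^{2+2\beta}(1+x^2)^{-\beta}$ is $C^2$ and satisfies (8), while $p'(x)\sim\frac{1+\beta}2|x|^\beta$ at $0$. So the exponent in Theorem 2(i) is optimal.
- For $\beta=1$, the preceding $l$ is real analytic, but $p$ is not twice differentiable. So no smoothness of $l$ forces a $C^2$ proximal mapping.

The logarithmic factor requires a more careful construction.

**Theorem 3.** *For every $\lambda>0$ there is a proper, convex, lower semicontinuous function $g$ on $\mathbb R^2$ with the following properties. It has a minimizer, its squared residual $l$ is $C^3$ with globally Lipschitz third derivative, and*
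$$
\|D\,\mathrm{prox}_{\lambda g}(z+re)-D\,\mathrm{prox}_{\lambda g}(z)\|\ge c\,r\,\frac{\log(1/r)}{\log\log(1/r)}
$$
*for some point $z$, some unit vector $e$, some $c>0$ and all small $r>0$.*

**Proof.** We construct the envelope. For $s>0$, put
$$
\rho=\frac s{1+s},\qquad Z=3+\log\frac1\rho,\qquad\nu=\frac\rho{Z^2},\qquad a(s)=\exp\int_0^s\frac{dt}{tZ(t)^2}.
$$
The integral converges, and $s\rho a'/a=\nu$. We have $1\le a\le C$ for $s\le1$. For $s\ge1$ we have $Z<4$, so $a\ge s^{1/16}$ and $\nu\ge1/32$.

Let $\Gamma(z)=\int_0^zdt/\log(3+t)$ for $z\ge0$. This function is concave, its derivatives of positive order are bounded, and $\Gamma(z)\sim z/\log z$ at infinity. For $0<|\eta|<\rho(s)$ and a parameter $\mu\in(0,1]$, define
$$
N=\Gamma\Big(\log\frac1{|\eta|}\Big)-\Gamma\Big(\log\frac1\rho\Big),\qquad w_1(s,\eta)=|\eta|^3+\mu\eta^3N,
$$
$$
w_2(s,\eta)=\frac12\int_s^\infty\frac{(\partial_\eta w_1(t,\eta))^2}{t\rho(t)a(t)^2}\,dt.
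$$
On $U=\{(s,y):s>0,\ |y|<\rho(s)\}$, set $\eta=y/a(s)$ and
$$
u_0(s,y)=\tfrac12\nu y^2+w_1(s,\eta)+w_2(s,\eta),\qquad u_0(s,0)=0.
$$
Write $\vartheta=|\eta|/\rho\le|y|/\rho$ and $J=1+\log(1/\vartheta)$. By concavity of $\Gamma$,
$$
0\le N\le\frac{\log(1/\vartheta)}{\log Z}. \tag{20}
$$

For $y\ne0$, we write $F\preceq G$ if
$$
|(s\partial_s)^i(y\partial_y)^jF|\le C_{ij}G\qquad\forall i,j\ge0,
$$
with constants independent of $\mu$. This relation respects products. Since $\rho\le s$, it implies
$$
|\partial_s^i\partial_y^jF|\le C_{ij}'\,\rho^{-i}|y|^{-j}G. \tag{21}
$$
From $s\rho'=\rho(1-\rho)$ we get
$$
\rho^{\pm1}\preceq\rho^{\pm1},\qquad Z^{-2}\preceq1,\qquad\nu\preceq\rho,\qquad a^{-1}\preceq1.
$$
In the coordinates $(s,\eta)$, the two operators become $s\partial_s-Z^{-2}\eta\partial_\eta$ and $\eta\partial_\eta$. The relation can therefore be checked with $s\partial_s$ and $\eta\partial_\eta$ in those coordinates.

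**Claim 1:** *$w_1\preceq|\eta|^3J$, $w_2\preceq|\eta|^3\vartheta J^2$ and $u_0\preceq\rho y^2$. Moreover, $u_0$ is $C^2$ on $U$.*

The first bound follows from $N\preceq J$. For $t\ge s$ we have $J(t,\eta)\le CJ(s,\eta)(\rho(t)/\rho(s))^{1/4}$. Differentiation under the integral gives
$$
|(\eta\partial_\eta)^jw_2|\le C_j\frac{\eta^4J^2}{\rho^{1/2}}\int_s^\infty\frac{dt}{t\rho(t)^{1/2}a(t)^2}\le C_j'\frac{\eta^4J^2}{\rho}.
$$
Derivatives involving $s\partial_s$ obey the same bound, because
$$
s\rho\,\partial_sw_2=-\tfrac12a^{-2}(\partial_\eta w_1)^2. \tag{22}
$$
The bound for $u_0$ follows because $\vartheta J^k$ is bounded for every $k$. By (21), the derivatives of $w_1+w_2$ of order at most two tend to zero as $y\to0$, locally uniformly in $s$. Thus $u_0$ is $C^2$.

**Claim 2:** *We have*
$$
s\rho\,\partial_su_0+\tfrac12(\partial_yu_0)^2=c_2(s)y^2+c_3(s)y^3+\mathcal R,
$$
*where $c_2\preceq\rho^2$, $c_3\preceq\rho$ and $\mathcal R\preceq y^4$.*

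By the chain rule, the first summand on the left contains $-\nu\eta\,\partial_\eta(w_1+w_2)$, and the second contains its opposite. After this cancellation and the use of (22), the left side equals
$$
\tfrac12(s\rho\nu'+\nu^2)y^2+\frac{\mu\rho(1-\rho)}{a^3\log Z}\,y^3+a^{-2}\Big(\partial_\eta w_1\,\partial_\eta w_2+\tfrac12(\partial_\eta w_2)^2\Big).
$$
By Claim 1, the last term is $\preceq\eta^4(\vartheta J^3+\vartheta^2J^4)$, and hence $\preceq y^4$.

**Claim 3:** *There are $\mu\in(0,1]$, $\delta\in(0,\frac14)$ and $c>0$ such that $\partial_y^2u_0\ge c|y|$ for $|y|\le2\delta\rho$.*

The functions $\eta\partial_\eta N$ and $(\eta\partial_\eta)^2N$ are bounded. Together with Claim 1, this gives
$$
\partial_y^2u_0=\nu+a^{-2}\big(6|\eta|+6\mu\eta N+\mathcal E\big),\qquad|\mathcal E|\le C|\eta|(\mu+\vartheta J^2). \tag{23}
$$
If $\vartheta\ge Z^{-4}$, then $N\le4$ by (20). If $\vartheta<Z^{-4}$, then
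$$
|\eta|N\le\rho\vartheta\log(1/\vartheta)\le\rho\sqrt\vartheta\le\nu.
$$
In both cases $|\eta|N\le4|\eta|+\nu$. For small $\mu$ and $\delta$, (23) therefore gives $\partial_y^2u_0\ge\nu/2+a^{-3}|y|$. The claim follows because $a$ is bounded for $s\le1$ and $\nu\ge1/32$ for $s\ge1$.

We now extend $u_0$ to the plane. Fix these $\mu$ and $\delta$, and choose three even functions:

- $\chi$ is smooth, equals $1$ on $[-2\delta,2\delta]$, and vanishes outside $(-3\delta,3\delta)$.
- $\psi$ is smooth and convex, vanishes on $[-\delta,\delta]$, and equals $|t|^3$ for $|t|\ge2\delta$. Such a function exists because the tangent to $t^3$ at $2\delta$ vanishes at $4\delta/3>\delta$.
- $k$ is convex, is smooth away from $0$, equals $|y|^3$ on $[-1,1]$, and has constant second derivative for $|y|\ge2$.

For a constant $C_1>0$, put
$$
u(s,y)=\begin{cases}\chi(y/\rho)\,u_0(s,y)+C_1\rho^3\psi(y/\rho),&(s,y)\in U,\\ C_1k(y),&(s,y)\notin U.\end{cases}
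$$
The two formulas agree for $3\delta\rho\le|y|<\rho$. Hence $u=C_1k(y)$ near every point outside $U$ other than the origin. Extend $\rho$ by zero to $s\le0$, and set $v=s\rho\,u_s+\frac12u_y^2$.

**Claim 4:** *For large $C_1$, the function $u$ is $C^2$ on $\mathbb R^2$ with bounded Hessian, and on $U$,*
$$
|u_{ss}|\le C\rho,\qquad|u_{sy}|\le C|y|,\qquad c|y|\le u_{yy}\le C\rho. \tag{24}
$$
*Moreover, $v$ and $u_s^2$ are $C^3$ on $\mathbb R^2$ with Lipschitz third derivatives.*

On $\delta\rho\le|y|<\rho$, the quantities $|y|$ and $\rho$ are comparable. There $u\preceq\rho^3$ and $v\preceq y^4$. On $|y|\le\delta\rho$ we have $u=u_0$. Thus $u\preceq\rho y^2$ and $u_s^2\preceq y^4$ throughout $U$, and (21) gives the upper bounds in (24).

The lower bound follows from Claim 3 when $|y|\le2\delta\rho$. On the rest of $U$, we have $u_{yy}\ge6C_1|y|-C\rho$ with $C$ independent of $C_1$. This suffices for large $C_1$.

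If $F\preceq y^4$, then (21) shows that its derivatives of order $j\le4$ are $O(|y|^{4-j})$. Together with Claim 2, this shows that $v$ and $u_s^2$ are $C^3$ on $U$. It also shows that their derivatives of order $j\le4$ are $O(\rho^{4-j})$ on $U\setminus\{y=0\}$.

Outside $U$, we have $u_s=0$ and $v=\frac12C_1^2k'(y)^2$. The latter is smooth, has bounded fourth derivative, and is a multiple of $y^4$ near $y=0$.

Consequently, the derivatives of $u$ up to order two tend to zero at the origin. So do those of $v$ and $u_s^2$ up to order three. Hence $u\in C^2(\mathbb R^2)$ and $v,u_s^2\in C^3(\mathbb R^2)$. The fourth derivatives of $v$ and $u_s^2$ are bounded off the line $y=0$, so their third derivatives are Lipschitz. This proves Claim 4.

Finally, let $\Phi(s)=\int_0^st\rho(t)\,dt$, so that $\rho\le\Phi''\le1$. For $K>0$, define
$$
F(x,y)=K^2\Phi(x/K)+u(x/K,y),
$$
and write $s=x/K$. If $(s,y)\notin U$, the Hessian of $F$ is diagonal with nonnegative entries. If $(s,y)\in U$ and $K$ is large, (24) gives
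$$
F_{xx}\ge\rho/2,\qquad F_{yy}\ge c|y|,\qquad F_{xy}^2\le CK^{-2}\rho|y|\le F_{xx}F_{yy}.
$$
Thus $F$ is convex with bounded Hessian, and $\nabla F(0,0)=0$. Moreover,
$$
\tfrac12\|\nabla F\|^2=\tfrac12K^2(s\rho)^2+v+\tfrac12K^{-2}u_s^2.
$$
The function $(s\rho)^2=s_+^4/(1+s_+)^2$ has Lipschitz third derivative. By Claim 4, so do the other two terms.

For small $\varepsilon>0$, Lemma 1 shows that $f=\varepsilon F$ is the envelope (3) of some $g$. The origin minimizes $g$, and $l$ has Lipschitz third derivative. At $s=1$, formula (23) gives
$$
F_{yy}(K,r)-F_{yy}(K,0)=\frac{6\mu}{a(1)^3}\,r\,\Gamma\Big(\log\frac1r\Big)+O(r)\qquad(r\downarrow0).
$$
Since $\Gamma(z)\sim z/\log z$, the theorem follows with the point $(K,0)$ and the direction $(0,1)$. □

## 6. Conclusions

A global smoothness hypothesis on the squared residual constrains the whole proximal mapping. Smoothness of order $2$ gives a $C^1$ mapping, and a global Hölder bound of order $s\in(2,4)$ gives smoothness of order $s/2$. At order $4$, the exact loss is the factor $\log(1/r)/\log\log(1/r)$. Even an analytic squared residual need not give a $C^2$ mapping. We do not know whether the derivative of the proximal mapping must be locally Lipschitz when $l$ is $C^\infty$.
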